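# Does Lempel–Ziv Compression Find the Maximum Independent Decomposition?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequence that mixes independent processes can be decomposed by choosing the partition of its alphabet under which the Lempel–Ziv–Welch (LZW) algorithm compresses it best. All independent decompositions have the same compression rate, so the choice among them is made by the redundancy of the compressor. We ask which one LZW chooses. For mixtures of Markov chains of arbitrary unknown orders, we determine the $n/\log n$ term of the code length in the non-lattice case and prove that it is strictly superadditive under mixing. Hence, for almost all parameters, the shortest description is eventually the maximum independent decomposition, with probability one and without any penalty. The exception is real: for explicit lattice sources, every independent decomposition is the unique winner infinitely often. A slowly growing charge per phrase removes the exception.

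**General Terms:** Theory

**Keywords:** Independent decomposition, deinterleaving, minimum description length, Lempel–Ziv redundancy

## 1. INTRODUCTION

An event log often interleaves the output of several unrelated processes, each with its own event types. Lam, Kiseleva, Pechenizkiy and Calders [1] proposed to separate them by compression. One partitions the alphabet, encodes which part each event belongs to, and compresses each subsequence with LZW. Their algorithm, Dzip, searches for the partition with the shortest description.

They proved that every independent decomposition attains the entropy rate. The goal, however, is the *maximum* independent decomposition, and even the partition that separates nothing is independent. The right answer therefore ties at first order with all its coarsenings. The criterion has no penalty that breaks the tie.

To see what can happen, consider two machines. The first has $K+1$ messages. The second has $2K+1$ messages and speaks twice as often. Each machine chooses uniformly among its messages other than the one it sent last. The dependency inside each machine is evident, and there is none between them. Yet for large $K$, as the log grows, LZW alternates forever between separating the machines and merging them. After almost any perturbation of the nonzero probabilities, however small, it settles on separating them.

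In this work we explain both behaviours. For non-lattice Markov sources, merging independent processes produces additional phrases, and the description grows by at least one bit for each of them asymptotically (Theorems 2 and 3). The redundancy of LZW thus acts as a consistent penalty. For lattice sources, it can favour each independent decomposition in turn (Theorem 4).

## 2. RELATED WORKS

Mannila and Rusakov [2] introduced the decomposition problem, and Batu, Guha and Kannan [3] studied it for first-order chains. Seroussi, Szpankowski and Weinberger [4] proved strong consistency of penalized maximum likelihood for chains of unknown orders, even with a Markov switch. Their method searches over orders and counts parameters explicitly. The criterion of [1] does neither. To our knowledge, nothing was known about how it ranks independent decompositions.

The redundancy of Lempel–Ziv parsing on a single source is well studied. Louchard and Szpankowski [5] found the $n/\log n$ term of LZ78 for memoryless sources, including its oscillation in the lattice case. Savari [6] proved bounds of this order for unifilar sources, also for LZW. LZ78 on Markov sources is analysed in [7, 8]. Our Theorem 1 is an almost sure LZW counterpart of these results, in a form that allows different sources to be compared. That comparison is our main contribution.

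Several tools are borrowed. Growing a digital search tree with exponential clocks goes back to Aldous and Shields [9], and the random series $R$ below appears for fair bits in Dennert and Grübel [10]. We turn sums over words into renewal sums as in Janson [11]. Identity (5) is the analogue of a known formula for exponential functionals of subordinators [12].

## 3. PROBLEM DEFINITION

Logarithms are natural, so one bit is $\log 2$. Let $C^*=\{C_1,\dots,C_k\}$ partition a finite alphabet $\Sigma$. Component $i$ is a stationary irreducible Markov chain of finite order on $C_i$, in which every letter has positive probability. The components are independent. At each time an independent switch selects component $i$ with probability $\alpha_i>0$, and that component emits its next letter. The resulting process has law $P$ and entropy rate $h$. We observe $S=X_1\cdots X_n$.

For $A\subseteq\Sigma$, let $w(A)$ be the subsequence of a word $w$ formed by the letters in $A$. Put $\alpha_A=P(X_1\in A)$. Given $X_1\in A$, the subsequence of the process on $A$ is stationary and ergodic. Denote its law by $P_A$ and its entropy rate by $h_A$. For a partition $C$, put $H(C)=-\sum_{A\in C}\alpha_A\log\alpha_A$.

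DEFINITION 1 (INDEPENDENT DECOMPOSITION [1]). *A partition $C$ is independent if, for all words $w$,*
$$P(w)=\prod_{A\in C}\alpha_A^{|w(A)|}P_A(w(A)).$$

We assume that no component has an independent decomposition into two or more parts. Every coarsening $C$ of $C^*$ is independent and, by [1, Theorem 3], satisfies
$$h=H(C)+\sum_{A\in C}\alpha_Ah_A.\tag{1}$$
The proof of Lemma 1 shows that there are no other independent decompositions.

Let $A$ be a nonempty union of components, and let $r\ge1$ bound their orders. The *state* of $P_A$ records the last $r$ letters of each of these components and which component spoke last. The states form a finite irreducible Markov chain. A state determines the last letter, and a state together with the next letter determines the next state. A word containing at least $r$ letters of each component determines the state after it. We call such a word *synchronizing*.

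DEFINITION 2 (LATTICE). *A union $A$ with $h_A>0$ is lattice if the log-probabilities of all closed walks of its state chain lie in $\delta\mathbb Z$ for some $\delta>0$. The source is non-lattice if no union is lattice.*

Once the allowed transitions are fixed, Lebesgue-almost all parameters are non-lattice. To see this, choose two closed walks for $A$. If $A$ is one component, take simple cycles leaving one state by different transitions. Otherwise take cycles of two different components. The probability of the first can be driven to zero while that of the second stays bounded away from zero. Each rational ratio between their log-probabilities is therefore a nontrivial analytic condition on the parameters.

## 4. SEQUENCE COMPRESSION

LZW [13] starts with a dictionary of all single letters, at position $t_0=1$. In step $j$ it finds the shortest word $W_j=X_{t_{j-1}}\cdots X_{t_j}$ that is not in the dictionary. It outputs the index of the *phrase*, which is $W_j$ without its last letter, and adds $W_j$ to the dictionary. The $W_j$ are distinct, so a word of length $n$ has $M=O(n/\log n)$ phrases.

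The paper [1] does not specify how indices are written. We use the customary $M\log M$ accounting, realized by writing all indices as one integer in base $|\Sigma|+M$. We also allow a constant charge $b$ per phrase, with $b=0$ as the plain case. The lengths are
$$Z(w)=M\log(|\Sigma|+M)+bM,$$
$$L^C(S)=\sum_{A\in C}\Big(|S(A)|\log\frac n{|S(A)|}+Z(S(A))\Big).$$
The first terms encode the cluster identifiers, as in [1]. Headers of length $O(\log n)$ affect none of our results and are omitted.

### 4.1 Bounds for all sources

We first dispose of the partitions that cut a component.

LEMMA 1. *If $C$ is not a coarsening of $C^*$, then $\liminf L^C(S)/n>h$ almost surely.*

PROOF. On an ergodic source, the lower limit of the length per letter of any lossless code is almost surely at least the entropy rate [14]. The subsequence on $A$ has a law absolutely continuous with respect to $P_A$. It therefore suffices to show that
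$$\Delta=H(C)+\sum_{A\in C}\alpha_Ah_A-h>0.$$

Extend the process to negative times. Predict $X_1=x\in A$ with probability $\alpha_A$ times the $P_A$-probability of $x$ given all earlier letters in $A$. This predictor has expected log-loss $h+\Delta$. Hence $\Delta\ge0$, with equality only if the predictor is the true conditional law.

Suppose $\Delta=0$. Apply this equality at all positive times. Given $X_{\le0}$, the future identifiers are then i.i.d., and the future subsequences are independent of them and of each other. Look for a word $w$ immediately after an independent Poisson time of mean $\lambda$. The numbers $T_A$ of skipped letters are independent Poisson variables. By stationarity,
$$P(w)=\prod_A\alpha_A^{|w(A)|}\cdot \mathbb E\prod_A f_A,$$
where $f_A$ is the probability, given $X_{\le0}$, that $w(A)$ follows the first $T_A$ future letters of $A$. Poisson weights become shift invariant in total variation as $\lambda\to\infty$. The mean ergodic theorem thus gives $f_A\to P_A(w(A))$ in $L^1$. So $C$ is independent.

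Now let $B$ be a component. For words $w$ over $B$ we obtain
$$P_B(w)=\prod_{A:A\cap B\neq\emptyset}g_A(w(A)),\qquad g_A(v)=(\alpha_A/\alpha_B)^{|v|}P_A(v).$$
Put $r_A(v)=\sum_{x\in A\cap B}g_A(vx)/g_A(v)$. Since $\sum_xP_B(wx)=P_B(w)$, we have $\sum_Ar_A(v_A)=1$ for all choices of words $v_A$ over $A\cap B$ with $g_A(v_A)>0$. Each $r_A$ is therefore a positive constant, and $g_A(v)/r_A^{|v|}$ is the law of a process. Thus the sets $A\cap B$ decompose $P_B$ independently. By assumption $B$ meets only one $A$, so $C$ is a coarsening of $C^*$. □

For the rest of Section 4 we compress one union of components and drop the subscript $A$. If $h=0$, the process is a deterministic cycle. It has boundedly many words of each length, so $M=O(\sqrt n)$ and its cost is negligible. Assume from now on that $h>0$.

Write $\sigma_t$ for the state. Given $\sigma_0=s$, let $p(v|s)$ be the probability that $X_1X_2\cdots$ starts with $v$. Let $Q_s$ be the conditional law of $X_0X_1\cdots$, and $Q_s(w)$ the probability of the prefix $w$.

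Every cycle contains a transition of probability less than one. So there are constants $c$ and $\vartheta<1$ with
$$p(v|s)\le c\,\vartheta^{|v|}.\tag{2}$$
Along any path, only boundedly many prefixes therefore have log-probability in a given unit interval. The words with log-probability in that interval have bounded total probability. Summing over intervals,
$$\#\{w:Q_s(w)\ge\varepsilon\}=O(1/\varepsilon).\tag{3}$$

Put $s_j=\sigma_{t_j}$, $\pi_j=Q_{s_{j-1}}(W_j)$ and
$$\gamma_m=\frac1m\sum_{j\le m}\log(m\pi_j).$$
This is the average amount by which an index is longer than the information it carries.

LEMMA 2. *Almost surely $\frac1m\sum_{j\le m}\log^2(m\pi_j)$ is bounded, $M\sim hn/\log n$, and*
$$Z(S)=hn+(\gamma_M+b+o(1))\frac{hn}{\log n}.$$

PROOF. The $W_j$ are distinct. By (3), only $O(me^{-y})$ of them satisfy $m\pi_j\ge e^y$. This bounds the mean square of the positive parts of $\log(m\pi_j)$.

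Let $\mathcal F_j$ be the history up to time $t_j$. Given $\mathcal F_{j-1}$, the word $W_j$ has $O(j)$ possible values, so
$$\Pr(j\pi_j\le e^{-y}\mid\mathcal F_{j-1})=O(e^{-y}).$$
By the martingale strong law, the negative parts of $\log(j\pi_j)$ have bounded mean square. They dominate the negative parts of $\log(m\pi_j)$.

The product $\pi_1\cdots\pi_m$ is the probability of $X_2\cdots X_{t_m}$ given $\sigma_1$. The law of the iterated logarithm for finite Markov chains gives
$$m\log m=ht_m+m\gamma_m+o(t_m^{2/3}).$$
All proper prefixes of $W_j$ are already in the dictionary, so $|W_j|=O(\sqrt{t_{j-1}})$ and $t_M=n+O(\sqrt n)$. The remaining claims follow by taking $m=M$. □

### 4.2 The redundancy constant

Take the two-sided stationary chain and put $p_t=p(X_t|\sigma_{t-1})$. Let $\xi_t$ be i.i.d. exponential variables of mean one, independent of the chain. Define
$$R_t=\xi_t+p_t\xi_{t-1}+p_tp_{t-1}\xi_{t-2}+\cdots=\xi_t+p_tR_{t-1},\qquad R=R_0.\tag{4}$$
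By (2), $\mathbb ER<\infty$. The first two terms of (4) show that $\mathbb ER^{-3/2}<\infty$.

Integration by parts gives $\mathbb E[1/(\xi_0+a)]=\mathbb E\log(\xi_0+a)-\log a$ for $a>0$. Taking $a=p_0R_{-1}$ and using stationarity,
$$\mathbb E[1/R]=h.\tag{5}$$
Thus $\nu(s)=h^{-1}\mathbb E[\mathbf 1\{\sigma_0=s\}/R]$ is a positive probability vector. Put $Q=\sum_s\nu(s)Q_s$.

DEFINITION 3 (REDUNDANCY CONSTANT). *With $D$ denoting relative entropy,*
$$G=\mathbb E\left[\frac{1+\log R+D(Q_{\sigma_0}\|Q)}{R}\right].\tag{6}$$
*For a source with $h=0$, put $R=\infty$ and $G=0$.*

The constant is finite because $dQ_s/dQ\le1/\nu(s)$. The mixture $Q$ minimizes $\sum_s\nu(s)D(Q_s\|\cdot)$, so *replacing $Q$ by another law can only increase (6)*.

To identify $G$ we first study a tree fed by independent sequences. Fix a state $s$ and start with the tree containing only the empty word. Insert independent sequences of law $p(\cdot|s)$, each adding its shortest prefix not yet present. Call the added words $V_1,V_2,\dots$, and write $s\cdot v$ for the state reached after $v$.

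LEMMA 3. *In the non-lattice case, the empirical law of the pairs $(s\cdot V_j,\ m\,p(V_j|s))$, $j\le m$, almost surely converges weakly to the law $\mu$ given by*
$$\int f\,d\mu=\frac1h\,\mathbb E\int_R^\infty f(\sigma_0,z)\frac{dz}{z^2}.$$

PROOF. By (5), $\mu$ is a probability measure. It therefore suffices to treat a continuous $f$ with compact support in $z\in(0,\infty)$. Put $F_m=\sum_{j\le m}f(s\cdot V_j,m\,p(V_j|s))$.

Suppose two trees differ by the exchange of one node, and insert the same sequence in both. Either they gain the same node, or one gains the node that only the other had. They still differ by at most one exchange. Changing one input therefore changes $F_m$ by at most $2\|f\|_\infty$. By the bounded differences inequality [15] and Borel–Cantelli, $F_m-\mathbb EF_m=o(m)$ almost surely.

To find the mean, let the sequences arrive as a rate one Poisson process up to time $m$. This changes $\mathbb EF_m$ by $O(\sqrt m)$. Once its parent is present, a node $v$ waits an independent exponential time of rate $p(v|s)$. Hence the Poissonized mean, divided by $m$, equals
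$$\mathbb E\Big[\sum_{\ell\ge1}\frac{f(\sigma_\ell,z_\ell)}{z_\ell}\,\mathbf 1\{R^{(\ell)}_\ell\le z_\ell\}\ \Big|\ \sigma_0=s\Big],\qquad z_\ell=m\,p_1\cdots p_\ell.\tag{7}$$
Here $R^{(\kappa)}_t$ denotes the first $\kappa$ terms of (4).

Fix $\kappa$. On each path only boundedly many $\ell$ contribute to (7), and for large $m$ all of them exceed $\kappa$. Given the path, $R^{(\kappa)}_\ell$ has density at most one, and the omitted terms have mean $O(\vartheta^\kappa)$. Replacing $R^{(\ell)}_\ell$ by $R^{(\kappa)}_\ell$ therefore changes (7) by $O(\vartheta^\kappa)$.

We use the Markov renewal theorem [16, Chapter VII.4] in the following form. Let $Y_\ell$ be a finite irreducible chain with stationary law $\omega$. Let $a(Y_\ell)\ge0$ have stationary mean $h>0$ and non-lattice sums around closed walks. For continuous compactly supported $g$, as $x\to\infty$,
$$\mathbb E\sum_\ell g\Big(Y_\ell,\ x-\sum_{i\le\ell}a(Y_i)\Big)\longrightarrow\frac1h\sum_y\omega(y)\int g(y,u)\,du.$$
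Average (7) over the $\xi_t$. Apply the theorem with $Y_\ell$ the last $\kappa$ transitions, $a(Y_\ell)=-\log p_\ell$ and $x=\log m$. The limit is $h^{-1}\mathbb E\int_{R^{(\kappa)}_0}^\infty f(\sigma_0,z)z^{-2}dz$. Finally let $\kappa\to\infty$. □

The state marginal of $\mu$ is $\nu$, and $\int\log z\,d\mu=h^{-1}\mathbb E[(1+\log R)/R]$.

THEOREM 1 (SECOND-ORDER LENGTH). *For a union that is not lattice, almost surely*
$$Z(S)=hn+(G+bh+o(1))\frac n{\log n}.$$

PROOF. By Lemma 2 we must show that $\gamma_m\to G/h$. Let $U_\kappa$ be the set of synchronizing words of length $\kappa$ and positive probability. Say that step $j$ *passes through* $u\in U_\kappa$ if $W_j=uV$ with $V$ nonempty.

The event that the input from $t_{j-1}$ starts with $u$ has probability $Q_{s_{j-1}}(u)$ given $\mathcal F_{j-1}$, and it is $\mathcal F_{j-1+\kappa}$-measurable. It differs from passing through $u$ in at most $\kappa$ steps. The martingale strong law, applied to each residue class of $j$ modulo $\kappa$, gives
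$$\#\{j\le m: s_{j-1}=s,\ j\text{ passes through }u\}=Q_s(u)\,\#\{j\le m:s_{j-1}=s\}+o(m).\tag{8}$$
The steps passing through no word of $U_\kappa$ thus have upper frequency at most
$$\varepsilon_\kappa=\max_s\Big(1-\sum_{u\in U_\kappa}Q_s(u)\Big),$$
which tends to zero.

After $u$ the source is in a fixed state $s(u)$. By the strong Markov property, the successive words $V$ attached to $u$ are distributed as in Lemma 3 with initial state $s(u)$. If there are infinitely many of them, their end states have limiting frequencies $\nu$. Letting $\kappa\to\infty$ shows that the whole sequence $(s_j)$ has limiting frequencies $\nu$. By (8), the number $m_u$ of steps through $u$ satisfies $m_u/m\to Q(u)>0$.

For such a step,
$$\log(m\pi_j)=\log\frac{Q_{s_{j-1}}(u)}{m_u/m}+\log\big(m_u\,p(V|s(u))\big).$$
The first term is bounded, so the second has bounded mean square by Lemma 2. By Lemma 3 its average tends to $\int\log z\,d\mu$. The remaining steps contribute $O(\sqrt{\varepsilon_\kappa})$ by Cauchy–Schwarz and Lemma 2. Every limit point of $\gamma_m$ is therefore within $O(\sqrt{\varepsilon_\kappa})$ of
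$$\sum_{u\in U_\kappa}\Big(\sum_s\nu(s)Q_s(u)\log\frac{Q_s(u)}{Q(u)}+Q(u)\int\log z\,d\mu\Big).$$
On sequences starting with $u\in U_\kappa$, the bounded density $dQ_s/dQ$ equals $Q_s(u)/Q(u)$. As $\kappa\to\infty$, the expression tends to $\sum_s\nu(s)D(Q_s\|Q)+\int\log z\,d\mu=G/h$. □

## 5. THE MDL PRINCIPLE AND THE MAXIMUM DECOMPOSITION

Let $C$ be a coarsening of $C^*$. For $A\in C$, the word $S(A)$ is a sample of $P_A$ of length $\alpha_An+o(n^{2/3})$. Let $\gamma^A$ be its value of $\gamma_M$, with $\gamma^A=0$ if $h_A=0$. By (1) and Lemma 2, almost surely
$$L^C(S)=hn+\frac n{\log n}\Big(\sum_{A\in C}\alpha_Ah_A(\gamma^A+b)+o(1)\Big).\tag{9}$$
By Lemma 1, the minimum description length is eventually attained only by coarsenings. Subsection 5.1 compares them for non-lattice sources, and subsection 5.2 shows what can happen otherwise.

### 5.1 Analysis for non-lattice sources

The key fact is an inequality between the constant $G$ of a mixture and the constants $G_i$ of its components.

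THEOREM 2 (SUPERADDITIVITY). *With $H=-\sum_i\alpha_i\log\alpha_i$,*
$$G\ \ge\ \sum_i\alpha_iG_i+H\log2.$$

PROOF. Assume $k\ge2$. Let $h_i$ be the entropy rate of component $i$ and put $u_i=\alpha_ih_i$, so that $h=H+\sum_iu_i$. Write $\mathbb E_i$ for expectation restricted to the event $X_0\in C_i$, without normalization.

*Step 1: coupling the series.* Place letter $X_t$ at time $\tau_t$, where $\tau_0=0$ and $\tau_{t+1}-\tau_t=\xi_t$. Let $\Pi(z)$ be the product of the $p_t$ with $-z<\tau_t<0$. Then $R_{-1}=\int_0^\infty\Pi(z)\,dz$.

If $X_t\in C_i$, then $p_t=\alpha_ip^i_t$, where $p_t^i$ is the transition probability inside component $i$. Let $\Pi_i(z)$ be the product of the $p^i_t$ with $-z<\tau_t<0$ and $X_t\in C_i$. Since $\Pi\le\Pi_i$,
$$\rho_i:=\alpha_iR_{-1}\ \le\ \rho_i':=\alpha_i\int_0^\infty\Pi_i(z)\,dz.$$
The times of component $i$ before zero form a Poisson process of rate $\alpha_i$, independent of its letters. So $\rho_i'$, jointly with those letters, is distributed as the component's own series $R_{-1}$.

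On the event $X_0\in C_i$ we have
$$R=\xi_0+p_0^i\rho_i\ \le\ R':=\xi_0+p_0^i\rho_i'.$$
Conditionally on this event, $R'$ and the state of component $i$ have the joint law used to define $G_i$. By (5),
$$\alpha_i\mathbb E\Big[\frac1{\rho_i}-\frac1{\rho'_i}\Big]=h-u_i,\qquad \mathbb E_i\frac1{R'}=u_i,\qquad\sum_i\mathbb E_i\Big[\frac1R-\frac1{R'}\Big]=H.\tag{10}$$
These identities also hold when $h_i=0$, with $1/\infty=0$.

*Step 2: comparing the divergences.* Let $q$ be the law of the first letter under $Q$, and put $\beta_i=q(C_i)$. Condition $Q$ on a first letter in $C_i$ and delete all letters outside $C_i$. Call the resulting law $\widetilde Q_i$.

On the event $X_0\in C_i$, the same deletion maps $Q_{\sigma_0}$ to the corresponding law for the state of component $i$. Let $D_i$ be the relative entropy of that law with respect to $\widetilde Q_i$, and put $y=\beta_ie^{-D_i}$. Apply data processing to the deletion, and then to the map keeping only the first letter. This gives
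$$D(Q_{\sigma_0}\|Q)\ge\log(1/y),\qquad y\le q(X_0).$$

Put $\Phi(z)=(1+\log(z/y))/z$ and $\Phi(\infty)=0$. Then $G\ge\sum_i\mathbb E_i\Phi(R)$. Using $\widetilde Q_i$ in place of the minimizing law in the definition of $G_i$ gives
$$\alpha_iG_i\le\mathbb E_i\Phi(R')+u_i\log\beta_i.$$
Consequently
$$G-\sum_i\alpha_iG_i\ \ge\ \sum_i\mathbb E_i[\Phi(R)-\Phi(R')]-\sum_iu_i\log\beta_i.\tag{11}$$

*Step 3: estimating the difference.* Use $y\le q(X_0)$ and the inequality $\log x\ge1-1/x$ at $x=z/(2q(X_0))$:
$$-\Phi'(z)=\frac{\log(z/y)}{z^2}\ \ge\ \frac{1+\log2}{z^2}-\frac{2q(X_0)}{z^3}.$$
Integrating from $R$ to $R'$,
$$\Phi(R)-\Phi(R')\ge(1+\log2)\Big(\frac1R-\frac1{R'}\Big)-q(X_0)\Big(\frac1{R^2}-\frac1{R'^2}\Big).\tag{12}$$

The last bracket is nonnegative and $\xi_0$ has density at most one. Its average over $\xi_0$ is therefore at most its integral over $\xi_0>0$, which is
$$\frac1{p_0^i}\Big(\frac1{\rho_i}-\frac1{\rho_i'}\Big).$$
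Now condition on the letters and times before zero, which determine $\rho_i$ and $\rho_i'$. Each possible letter $X_0\in C_i$ has probability $\alpha_ip^i_0$, so the factor $1/p^i_0$ cancels. The values of $q$ on these letters sum to at most $\beta_i$. By (10),
$$\sum_i\mathbb E_i\Big[q(X_0)\Big(\frac1{R^2}-\frac1{R'^2}\Big)\Big]\le\sum_i\beta_i(h-u_i)=H+\sum_iu_i(1-\beta_i).$$
Combining this with (10), (11) and (12),
$$G-\sum_i\alpha_iG_i\ \ge\ H\log2+\sum_iu_i(\beta_i-1-\log\beta_i)\ \ge\ H\log2.\qquad□$$

THEOREM 3 (CONSISTENCY). *Let the source be non-lattice and let $b>-\log2$, for example $b=0$. Almost surely, for every coarsening $C$ of $C^*$,*
$$\lim_{n\to\infty}\frac{\log n}{n}\big(L^C(S)-L^{C^*}(S)\big)\ \ge\ (b+\log2)\big(H(C^*)-H(C)\big).$$
*Almost surely, for all large $n$, $C^*$ is the unique minimizer of $L^C(S)$ over all partitions of $\Sigma$.*

PROOF. Let $G_A$ be the constant of $P_A$. By Theorem 1 and (9), the limit exists and equals
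$$\sum_{A\in C}\alpha_A(G_A+bh_A)-\sum_i\alpha_i(G_i+bh_i).$$
Let $H_A$ be the entropy of the weights $\alpha_i/\alpha_A$ of the components inside $A$. Applying (1) and Theorem 2 to each $P_A$ bounds the limit below by $(b+\log2)\sum_A\alpha_AH_A$. The last sum equals $H(C^*)-H(C)$, which is positive unless $C=C^*$. Lemma 1 excludes all other partitions. □

By Lemma 2, passing from $C^*$ to $C$ adds $(H(C^*)-H(C)+o(1))\,n/\log n$ phrases. For $b=0$, the theorem thus gives the loss of one bit per additional phrase announced in the introduction. The bound does not depend on the alphabets, orders or transition probabilities of the components.

### 5.2 Analysis for lattice sources

EXAMPLE 1. *Fix $k\ge2$ and an integer $K\ge4$, and put $N_i=2^{i-1}K$. Component $i$ has $N_i+1$ letters and always moves to a uniformly chosen different letter. Its weight $\alpha_i$ is proportional to $N_i$.*

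These components are indecomposable. If letters $x$ and $x'$ were in different independent parts, the possible word $xx'x$ would be as likely as the impossible word $xxx'$.

For a union $A$, let $N_A$ be the sum of its $N_i$. Every transition of $P_A$ has probability $1/N_A$, so $h_A=\log N_A$. The dictionary then fills nearly level by level. While a level fills, indices get longer but phrases hardly do. The next lemma measures the resulting waste.

LEMMA 4. *Fix a union $A$ in Example 1 and put $N=N_A$. Write $m=N^{d+\theta}$ with $d$ an integer and $0\le\theta<1$. Almost surely, for all large $m$,*
$$\Big|\frac{\gamma_m}{\log N}-\theta\Big|\le12\,(N^{-\theta}+N^{\theta-1}).$$

PROOF. Let $\ell_j=|W_j|-1$. Since $\pi_j=N^{-\ell_j}$, we have $\gamma_m/\log N=\theta+d-\frac1m\sum_{j\le m}\ell_j$.

Fix the component of each position of a word and choose its letters from right to left. A letter of component $i$ has $N_i$ choices, except the rightmost one, which has $N_i+1$. Also $\prod_i(1+1/N_i)\le e^{2/K}\le2$. Hence at most $2N^\ell$ words of length $\ell$ are possible, and at most $2N^{\ell-1}$ of them end in a given letter. The $W_j$ are distinct, so
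$$\sum_{j\le m}(d-\ell_j)^+\le\sum_{\ell\le d}2(d+1-\ell)N^\ell\le4mN^{-\theta}.\tag{13}$$

For the other direction, let $B_j$ count the words $W_1,\dots,W_{j-1}$ with the same first letter as $W_j$. The event $\ell_j\ge\ell$ says that the $\ell$ letters starting at $t_{j-1}$ form a dictionary word. For $\ell\ge2$,
$$\Pr(\ell_j\ge\ell\mid\mathcal F_{j-1})\le B_jN^{1-\ell}.\tag{14}$$

We first show that the $B_j$ are balanced. The trivial bound $B_j\le N^{d+1}$ gives $\sum_{\ell\ge d}\Pr(\ell_j\ge\ell\mid\mathcal F_{j-1})\le4$. Each new letter equals a given $x$ with probability at most $1/N$. So the conditional probability that $W_j$ is longer than $d$ and ends in $x$ is at most $4/N$. At most $3m/N$ words of length at most $d$ end in $x$.

Each $W_j$ starts with the last letter of $W_{j-1}$. By Azuma's inequality and Borel–Cantelli, almost surely for all large $m$, we get $B_j\le8m/N$ for every $j\le m$.

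On the event $B_j\le8m/N$, (14) gives $\Pr(\ell_j\ge d+i\mid\mathcal F_{j-1})\le8N^{\theta-i}$ for $i\ge1$. The variables $(\ell_j-d)^+\mathbf 1\{B_j\le8m/N\}$ thus have conditional means at most $11N^{\theta-1}$ and uniformly bounded fourth moments. By Burkholder's inequality, their sum over $j\le m$ exceeds $12mN^{\theta-1}$ with probability $O(m^{-2})$. Borel–Cantelli and (13) complete the proof. □

THEOREM 4 (EVERY DECOMPOSITION WINS). *Fix $k\ge2$ and a real $b$, and take $K$ sufficiently large in Example 1. Almost surely, each independent decomposition is the unique minimizer of $L^C(S)$ for a set of lengths $n$ of positive lower logarithmic density.*

PROOF. Let $\theta_A$ be the value of $\theta$ for the number of phrases of $S(A)$. Put $x_n=\log(n/\log n)$. By Lemma 2,
$$\theta_A=\frac{x_n+\log(\alpha_A\log N_A)}{\log N_A}+o(1)\pmod1.$$
The vector $(\theta_A)$ lies in a torus of dimension $2^k-1$. Put $\eta=2^{-k}/10$. We claim that, for large $K$, it visits each cube of side $\eta$ with positive lower logarithmic density.

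Choose a real trigonometric polynomial $T$ with positive integral that is nonpositive outside a cube of side $\eta/2$. One is obtained by uniformly approximating a bump function and subtracting a small constant. It depends only on $k$.

The integers $N_A/K$ are distinct and do not depend on $K$. For each nonzero frequency vector $(e_A)$ of $T$, the rational function
$$z\longmapsto\sum_A\frac{e_A}{z+\log(N_A/K)}$$
is therefore nonzero. For large $K$, none of these finitely many functions vanishes at $z=\log K$. Every translate of $T$ then has mean $\int T>0$ along the line $x\mapsto(x/\log N_A)_A$. Since $T$ is bounded, the line spends a positive lower fraction of its time in every cube of side $\eta/2$. The claim follows because $x_{n+1}-x_n\sim1/n$.

Given a coarsening $C$, choose the cube
$$\theta_A\in(\eta,2\eta)\ \text{ for }A\in C,\qquad\theta_A\in(\tfrac12,\tfrac12+\eta)\ \text{ for }A\notin C.$$
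As $K\to\infty$, the error in Lemma 4 tends to zero uniformly on this cube, and $\log N_A\sim\log K$. For large $K$ and all large $n$ in the cube,
$$0<h_A(\gamma^A+b)\le3\eta\log^2K\quad(A\in C),$$
$$h_A(\gamma^A+b)\ge\tfrac13\log^2K\quad(A\notin C).$$
The sum in (9) is then at most $\frac3{10}2^{-k}\log^2K$ for $C$. Any other coarsening has a part $A\notin C$, and $\alpha_A\ge2^{-k}$. Its sum is at least $\frac132^{-k}\log^2K$. Lemma 1 excludes the remaining partitions. □

The proof also allows $b$ to vary with $A$ and $n$ within a fixed bounded interval. Theorem 4 therefore holds when each index is written with a whole number of bits, using either the current or the final dictionary size.

## 6. ALGORITHMS

No bounded charge per phrase makes the criterion consistent for all sources. A charge that diverges slowly does.

THEOREM 5 (REPAIR). *Replace $b$ by $b_n$, where $b_n\to\infty$ and $b_n=o(\log n)$. For every source of Section 3, almost surely $C^*$ is the unique minimizer for all large $n$. This remains true if indices are rounded up to whole bits.*

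PROOF. By (1) and Lemma 2, a coarsening $C$ produces $(h-H(C)+o(1))\,n/\log n$ phrases in total, and
$$L^C(S)=hn+\big(h-H(C)+o(1)\big)\frac{b_nn}{\log n}.$$
The bounded terms $\gamma^A$ and the rounding are absorbed in the error. Among coarsenings, $H(C)$ is strictly largest at $C^*$. Since $L^{C^*}(S)=hn+o(n)$, Lemma 1 excludes all other partitions. □

The length $L^C$ is additive over parts. Its exact minimizer can be found with $2^{|\Sigma|}$ runs of LZW and a dynamic program over subsets with $O(3^{|\Sigma|})$ steps.

Dzip instead merges two clusters at a time and stops when no merger shortens the description. For non-lattice sources and large $n$, Theorem 3 shows that it stops at $C^*$ if it gets there. We do not claim that the greedy search always gets there. In Example 1 with large $K$, there are infinitely many $n$ at which merging two true components shortens the description. At these lengths Dzip cannot return $C^*$, whatever its earlier mergers were.

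## 7. CONCLUSIONS AND FUTURE WORKS

The choice among independent decompositions is decided by the $n/\log n$ term of the LZW length. For non-lattice Markov sources this term is strictly superadditive and selects the maximum decomposition. For lattice sources it can select every independent decomposition in turn.

Our results are asymptotic and give no sample size. Theorem 3 also assumes a constant $b>-\log2$. It does not cover whole-bit rounding, which adds its own oscillation, or the code spending exactly $\log(|\Sigma|+j)$ on index $j$, for which $b=-1$. The latter would be covered if $\log2$ in Theorem 2 could be replaced by a constant greater than one. The best constant, and the extension to hidden Markov components, remain open.

## 8. REFERENCES

[1] H. T. Lam, J. Kiseleva, M. Pechenizkiy, T. Calders: Decomposing a sequence into independent subsequences using compression algorithms. KDD Workshop on Interactive Data Exploration and Analytics, 2014.

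[2] H. Mannila, D. Rusakov: Decomposition of event sequences into independent components. SDM 2001.

[3] T. Batu, S. Guha, S. Kannan: Inferring mixtures of Markov chains. COLT 2004.

[4] G. Seroussi, W. Szpankowski, M. J. Weinberger: Deinterleaving finite memory processes via penalized maximum likelihood. IEEE Trans. Inf. Theory, 2012. arXiv:1108.5212.

[5] G. Louchard, W. Szpankowski: On the average redundancy rate of the Lempel–Ziv code. IEEE Trans. Inf. Theory, 1997.

[6] S. A. Savari: Redundancy of the Lempel–Ziv incremental parsing rule. IEEE Trans. Inf. Theory, 1997.

[7] P. Jacquet, W. Szpankowski, J. Tang: Average profile of the Lempel–Ziv parsing scheme for a Markovian source. Algorithmica, 2001.

[8] P. Jacquet, W. Szpankowski: Analysis of Lempel–Ziv'78 for Markov sources. AofA 2020.

[9] D. Aldous, P. Shields: A diffusion limit for a class of randomly-growing binary trees. Probab. Theory Related Fields, 1988.

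[10] F. Dennert, R. Grübel: Renewals for exponentially increasing lifetimes, with an application to digital search trees. Ann. Appl. Probab., 2007.

[11] S. Janson: Renewal theory in analysis of tries and strings. arXiv:0912.2174.

[12] J. Bertoin, M. Yor: Exponential functionals of Lévy processes. Probability Surveys, 2005.

[13] T. A. Welch: A technique for high-performance data compression. Computer, 1984.

[14] J. C. Kieffer: Sample converses in source coding theory. IEEE Trans. Inf. Theory, 1991.

[15] C. McDiarmid: On the method of bounded differences. Surveys in Combinatorics, 1989.

[16] S. Asmussen: Applied Probability and Queues. Springer, second edition, 2003.
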